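\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\cM}{\mathcal M}
\newcommand{\ee}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{\textbf{Quantum simultaneous decoding via\\ pinchings of a Gram matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The receiver of a multiple-access channel must guard against one kind of error for each nonempty set of senders. When the output is quantum, the binary tests for these errors need not commute. Sen overcame this difficulty by tilting subspaces, and Wilde recently turned that method into a deterministic packing theorem. We give a short proof of Wilde's packing inequality, with the same constants, that uses no tilting and never combines the tests. The error of an explicit measurement is bounded by a linear function of the Gram matrix of the output states. Pinchings divide this matrix into one part for each kind of error, and each part is estimated with its own test by the Cauchy--Schwarz inequality. The proof covers every finite ensemble of finite-dimensional states indexed by message tuples, with arbitrary priors and tests. With the quantum Stein lemma, it yields Sen's simultaneous-decoding theorem under average error, for finite input alphabets and any fixed number of senders. One further estimate gives a bound that is linear in the binary testing errors, with a coefficient exponential in the number of senders.
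\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
In a classical--quantum multiple-access channel, $k$ senders choose classical inputs, and one receiver obtains a quantum state that depends on all of them. Winter found the capacity region using successive decoding and time sharing~\cite{Winter}. Network problems often call for a stronger form of achievability, known as simultaneous decoding. Each sender draws one independent random codebook, and a single measurement must recover all messages at any rates satisfying
\begin{equation}\label{eq:region}
 \sum_{i\in S}R_i\le I(X_S;B|X_{S^c})_\omega
 \qquad\text{for every nonempty set $S$ of senders.}
\end{equation}
Here $\omega$ is the joint state of the inputs and the output under a fixed product input distribution.

The two-sender case was settled by Fawzi \textit{et al}.~\cite{Fawzi} and by Sen~\cite{Sen2011}. Sen later settled the general case with a joint typicality lemma based on tilting, smoothing, and augmentation~\cite{SenJoint,SenNetwork}. Wilde~\cite{Wilde} gave a self-contained proof that combines tilting with Cheng's analysis of the pretty-good measurement~\cite{Cheng}. He also isolated the central step as a statement about a fixed ensemble. Suppose that each candidate message tuple has one binary test for each set of incorrect messages. Let $a$ be the total probability that these tests reject the true tuple, and let $b$ be the total probability that they accept competitors, both averaged over the true tuple. Wilde's packing theorem provides, for every $0<\delta<1$, a measurement with average error
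\begin{equation}\label{eq:wilde}
 \Pe\le d_k(\delta)+C_k(\delta)\,a+b,
\end{equation}
where
\begin{equation}\label{eq:constants}
 d_k(\delta)\coloneqq\sqrt{1-(1-\delta)^k},\qquad
 C_k(\delta)\coloneqq\bigl(1-\sqrt{1-\delta}\bigr)^{-k}.
\end{equation}

Both general proofs follow the classical plan of merging the $2^k-1$ tests of a candidate into one test. Intersections of quantum subspaces are unstable, so the merging is done in an enlarged space, and the enlargement must be undone afterwards. We show that the tests need not be merged.

\subsection{Summary of contributions}
Our main contribution is a direct proof of \eqref{eq:wilde} for finite ensembles of finite-dimensional states (Theorem~\ref{thm:packing}). It has three steps.
\begin{enumerate}
\item The error of the quadratically weighted measurement~\cite{Holevo,JRF,Tyson} is at most the pairing of a contraction with the off-diagonal part of the Gram matrix of the states (Lemma~\ref{lem:gram}).
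\item Keeping only the blocks of a matrix whose two message tuples differ exactly on $S$ multiplies its operator norm by at most $2^{|S|}$ (Lemma~\ref{lem:pattern}).
\item Each off-diagonal block of the Gram matrix is split by its own test. Cauchy--Schwarz bounds the accepted parts in terms of $b$ and the rejected parts in terms of $a$.
\end{enumerate}
These steps use only elementary matrix algebra. They apply directly to nonuniform priors and to tests that are not projectors, and one measurement satisfies \eqref{eq:wilde} for all $\delta$ and all tests. The usual random-coding argument then gives the region \eqref{eq:region} for finite alphabets and fixed $k$ (Theorem~\ref{thm:coding}). The binary quantum Stein lemma is the only external theorem needed for that conclusion.

As a by-product, the same measurement satisfies $\Pe\le3\cdot5^k(a+b)$ under the same hypotheses (Proposition~\ref{prop:linear}).

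The argument joins two existing ideas. One is the block Gram matrix analysis of state discrimination, in the form used by Lee and Lami~\cite{LeeLami}. The other is the expansion over subsets that Colomer and Winter~\cite{ColomerWinter} and Cheng, Gao, and Berta~\cite{CGB} used to avoid simultaneous smoothing. Section~\ref{sec:relation} describes what is taken from each.

\subsection{Organization of the paper}
Section~\ref{sec:notation} sets up notation and carries out the first step. Section~\ref{sec:two} explains the remaining idea for two senders. Section~\ref{sec:k} proves the packing and coding theorems for $k$ senders. Section~\ref{sec:relation} discusses earlier work and the limits of the results, and Section~\ref{sec:conclusion} concludes. The linear bound is proved in Appendix~\ref{app:linear}.

\section{Notation and preliminary facts}\label{sec:notation}

\subsection{States, block matrices, and measurements}
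All Hilbert spaces are finite dimensional, all index sets are finite, and $[M]\coloneqq\{1,\ldots,M\}$. An effect, or test, is an operator $E$ with $0\le E\le I$. In particular, $E^2\le E$. A measurement is a family of positive semidefinite operators summing to $I$. It may include a failure outcome, which counts as an error.

We write $\norm X$ for the operator norm and $\norm X_2\coloneqq\sqrt{\Tr[X^\dagger X]}$ for the Hilbert--Schmidt norm. We use the inequalities $\norm{XY}_2\le\norm X\,\norm Y_2$ and $\norm{XY}_2\le\norm X_2\norm Y$, and Cauchy--Schwarz in the form
\begin{equation}\label{eq:CS}
 \Bigl|\sum_j\Tr[X_jY_j]\Bigr|
 \le\Bigl(\sum_j\norm{X_j}_2^2\Bigr)^{1/2}
    \Bigl(\sum_j\norm{Y_j}_2^2\Bigr)^{1/2}.
\end{equation}
A block matrix $X=(X_{\ell m})$ has rows and columns indexed by messages, and its entries are operators on the output system $B$. It satisfies $\norm X_2^2=\sum_{\ell,m}\norm{X_{\ell m}}_2^2$. The same holds for a block row.

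\subsection{Entropy and binary hypothesis testing}
Logarithms have base two. We write $I(X;B|Y)$ for conditional mutual information and $D(\rho\Vert\sigma)\coloneqq\Tr[\rho(\log\rho-\log\sigma)]$ for the relative entropy, where the support of $\sigma$ contains that of $\rho$. The direct part of the quantum Stein lemma~\cite{HiaiPetz,OgawaNagaoka} states the following. For states $\rho,\sigma$ and $r<D(\rho\Vert\sigma)$, there are effects $T_n$ such that
\begin{equation}\label{eq:stein}
 \Tr[(I-T_n)\rho^{\otimes n}]\to0,\qquad
 \Tr[T_n\sigma^{\otimes n}]\le2^{-nr}\quad\text{for all large }n.
\end{equation}

\subsection{The quadratically weighted measurement and the Gram matrix}\label{subsec:gram}
Let $(q_m,\rho_m)_m$ be an ensemble of states on $B$ with prior probabilities $q_m$, and put $A_m\coloneqq q_m\rho_m$. Our decoder is the quadratically weighted measurement
\begin{equation}\label{eq:decoder}
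 \Lambda_m\coloneqq Z^{-1/2}A_m^2Z^{-1/2},\qquad Z\coloneqq\sum_mA_m^2,
\end{equation}
with the inverse taken on the support of $Z$. The projector onto $\ker Z$ is the failure effect. Every $A_m$ vanishes on $\ker Z$, so the average error is
\begin{equation}\label{eq:error}
 \Pe\coloneqq1-\sum_m\Tr[\Lambda_mA_m]=\sum_{\ell\ne m}\Tr[\Lambda_\ell A_m].
\end{equation}
A sum over $\ell\ne m$ always runs over ordered pairs.

Put $V_m\coloneqq\sqrt{A_m}$. Let $V$ be the block row with entries $V_m$, and let $F$ be the block-diagonal matrix with the same entries. Note that $\norm V_2^2=\sum_mq_m=1$. The Gram matrix of the ensemble is
\begin{equation}
 G\coloneqq V^\dagger V,\qquad G_{m\ell}=V_mV_\ell,
\end{equation}
and its block-diagonal part is $F^2$. The following lemma bounds the error in terms of the other blocks.

\begin{lemma}[Decoding error and off-diagonal overlaps]\label{lem:gram}
For every ensemble as above, there are a number $\eta\ge\Pe$ and a Hermitian block matrix $K$ such that
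\begin{equation}\label{eq:K}
 \eta=\sum_{\ell\ne m}\Tr[K_{\ell m}V_mV_\ell],\qquad
 \norm K\le1,\qquad \norm{FK}_2^2\le\eta.
\end{equation}
\end{lemma}
\begin{proof}
Define
\begin{equation}\label{eq:Omega}
 \Omega\coloneqq V^\dagger Z^{-1/2}V\ge0,\qquad
 \eta\coloneqq\norm{F(\Omega-I)}_2^2,\qquad
 K\coloneqq(\Omega-I)(\Omega+I)^{-1}.
\end{equation}
For $\ell\ne m$, the $(\ell,m)$ block of $F(\Omega-I)$ is $A_\ell Z^{-1/2}V_m$, whose squared Hilbert--Schmidt norm is $\Tr[\Lambda_\ell A_m]$. Hence $\eta\ge\Pe$ by \eqref{eq:error}.

Since $\Omega\ge0$, the matrix $K$ is Hermitian with $\norm K\le1$. Also $\norm{(\Omega+I)^{-1}}\le1$, which gives $\norm{FK}_2^2\le\eta$.

Finally, $VF^2V^\dagger=Z$, and the range of $V$ lies in the support of $Z$. Therefore
\begin{equation}\label{eq:riccati}
 \Omega F^2\Omega=V^\dagger Z^{-1/2}ZZ^{-1/2}V=G.
\end{equation}
Because $K$ commutes with $\Omega$, it follows that
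\begin{equation}
 \Tr[K(G-F^2)]=\Tr[F^2K(\Omega^2-I)]=\Tr[F^2(\Omega-I)^2]=\eta.
\end{equation}
Written in blocks, the left-hand side is the sum in \eqref{eq:K}.
\end{proof}

\section{Two senders: the obstruction and how to avoid it}\label{sec:two}
This section is motivation only. The proofs in Section~\ref{sec:k} include the case $k=2$.

\subsection{Three tests with no useful intersection}
A candidate pair $\ell=(\ell_1,\ell_2)$ can differ from the true pair $m$ in the first message only, in the second only, or in both. It has a test for each possibility. A classical decoder accepts $\ell$ when all three tests accept. The quantum analogue fails even for a qubit. Two distinct lines can both be arbitrarily close to a given state vector, yet their intersection is zero. Tilting was designed to repair this instability~\cite{SenJoint}; see also \cite[Section~3.3]{Wilde}.

\subsection{Three parts of the Gram matrix}
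In the Gram matrix, the three kinds of error occupy disjoint sets of blocks. Let $\Delta_i$ be the pinching that erases every block $(m,\ell)$ with $m_i\ne\ell_i$. The three off-diagonal parts of $G$ are
\begin{equation}\label{eq:two-parts}
\begin{aligned}
 &\Delta_2G-\Delta_1\Delta_2G &&\text{(only the first message differs)},\\
 &\Delta_1G-\Delta_1\Delta_2G &&\text{(only the second message differs)},\\
 &G-\Delta_1G-\Delta_2G+\Delta_1\Delta_2G &&\text{(both messages differ)}.
\end{aligned}
\end{equation}
Once $K$ is fixed, the sum in \eqref{eq:K} is additive over these parts. We may therefore approximate $G$ differently in each of them.

Within one part, we replace $V_mV_\ell$ by $V_mE_\ell V_\ell$, where $E_\ell$ is the test of candidate $\ell$ for that kind of error. The new blocks are controlled by false-acceptance probabilities. The cost of the replacement needs more care, since a blockwise estimate would charge the rejection probability of $E_\ell$ once for every competitor. Instead, we make the replacement in the whole matrix $V^\dagger V$, where it is a single small perturbation of the factor $V$, and extract the desired part afterwards. By \eqref{eq:two-parts}, extraction amplifies the perturbation by a factor of at most four, regardless of the number of messages.

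\section{An arbitrary fixed number of senders}\label{sec:k}
Fix $k\ge1$. For positive integers $M_1,\ldots,M_k$, let $\cM\coloneqq\prod_i[M_i]$. The error set of two tuples $m,\ell\in\cM$ is
\begin{equation}
 S(m,\ell)\coloneqq\{i\in[k]:m_i\ne\ell_i\}.
\end{equation}
All sums over $S$ run over the nonempty subsets of $[k]$, and $S^c\coloneqq[k]\setminus S$.

\subsection{Channel and coding theorem}
A channel assigns a state $\rho_x$ on $B$ to each input tuple $x=(x_1,\ldots,x_k)$. A product distribution $p(x)=\prod_ip_i(x_i)$ induces the state
\begin{equation}
 \omega_{X_{[k]}B}\coloneqq\sum_xp(x)\proj x\otimes\rho_x.
\end{equation}
In a code of blocklength $n$, Sender~$i$ maps a uniform message $m_i\in[M_i]$ to a codeword $x_i^n(m_i)$. The messages are independent, and the receiver measures $\bigotimes_{t=1}^n\rho_{x_{1,t}(m_1),\ldots,x_{k,t}(m_k)}$. Rates $(R_i)_i$ are achievable if some sequence of codes has vanishing average error and $\liminf_nn^{-1}\log M_i\ge R_i$ for each $i$. Write $R(S)\coloneqq\sum_{i\in S}R_i$.

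\begin{theorem}[Simultaneous decoding; Sen~\cite{SenJoint,SenNetwork}]\label{thm:coding}
Consider a $k$-sender channel with finite input alphabets and finite-dimensional output, and fix a product input distribution. Every nonnegative rate tuple satisfying \eqref{eq:region} is achievable with one joint measurement and with all codewords drawn independently, those of Sender~$i$ from $p_i^{\otimes n}$. Neither time sharing nor rate splitting is needed. If the rates are positive and all inequalities are strict, the expected average error tends to zero for $M_i=\lfloor2^{nR_i}\rfloor$.
\end{theorem}

This is the form given in \cite[Theorem~6.1]{Wilde}. We derive it in Section~\ref{subsec:limit} from the packing theorem, to which we now turn.

\subsection{Deterministic packing for message tuples}
Let $(q_m,\rho_m)_{m\in\cM}$ be an ensemble, with the notation of Section~\ref{subsec:gram}. For each nonempty $S\subseteq[k]$ and each candidate $\ell\in\cM$, let $E_{S,\ell}$ be an effect on $B$. Define
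\begin{equation}\label{eq:ab}
 a_S\coloneqq\sum_\ell\Tr[(I-E_{S,\ell})A_\ell],\qquad
 a\coloneqq\sum_Sa_S,\qquad
 b\coloneqq\sum_{\ell\ne m}\Tr[E_{S(m,\ell),\ell}A_m].
\end{equation}

\begin{theorem}[Deterministic $k$-sender packing]\label{thm:packing}
For every ensemble $(q_m,\rho_m)_{m\in\cM}$ on a finite-dimensional system and all effects $E_{S,\ell}$, the measurement \eqref{eq:decoder} satisfies
\begin{equation}\label{eq:packing}
 \Pe\le b+2\sum_S2^{|S|}\sqrt{a_S}.
\end{equation}
For every $0<\delta<1$, with the constants in \eqref{eq:constants}, it also satisfies
\begin{equation}\label{eq:packing-delta}
 \Pe\le d_k(\delta)+C_k(\delta)\,a+b.
\end{equation}
\end{theorem}

For a uniform prior and projective tests, \eqref{eq:packing-delta} gives \cite[Theorem~6.2]{Wilde}. In general, it is the error bound of \cite[Corollary~6.6]{Wilde}.

The product structure of $\cM$ enters only through the next lemma. For a block matrix $X$, let $X^S$ be obtained by keeping the blocks $X_{\ell m}$ with $S(m,\ell)=S$ and setting the others to zero.

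\begin{lemma}[Restriction to one error set]\label{lem:pattern}
Every block matrix $X$ indexed by $\cM$ satisfies $\norm{X^S}\le2^{|S|}\norm X$.
\end{lemma}
\begin{proof}
Let $\Delta_i$ erase the blocks with $\ell_i\ne m_i$. The matrix $\Delta_iX$ is a direct sum of principal submatrices of $X$, one for each value of the $i$th message. Thus $\norm{\Delta_iX}\le\norm X$ and $\norm{X-\Delta_iX}\le2\norm X$. To obtain $X^S$ from $X$, apply $\mathrm{id}-\Delta_i$ for each $i\in S$ and $\Delta_i$ for each $i\notin S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
We may assume $\Pe>0$. Take $\eta$ and $K$ from Lemma~\ref{lem:gram}. In each term of \eqref{eq:K}, insert the test $E_{S(m,\ell),\ell}$ and its complement between $V_m$ and $V_\ell$:
\begin{equation}\label{eq:split}
 \eta=
 \underbrace{\sum_{\ell\ne m}\Tr[K_{\ell m}V_mE_{S(m,\ell),\ell}V_\ell]}_{\eta_{\mathrm{acc}}}
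 +\sum_S
 \underbrace{\sum_{\ell,m}\Tr[(K^S)_{\ell m}V_m(I-E_{S,\ell})V_\ell]}_{\eta_S}.
\end{equation}

\smallskip\noindent\textbf{Incorrect-message acceptance.}
By cyclicity, each term of $\eta_{\mathrm{acc}}$ is the trace of the product of $(FK)_{\ell m}=V_\ell K_{\ell m}$ and $V_mE_{S(m,\ell),\ell}$. Every effect $E$ satisfies $\norm{V_mE}_2^2=\Tr[E^2A_m]\le\Tr[EA_m]$. Hence \eqref{eq:CS} gives
\begin{equation}\label{eq:acc}
 |\eta_{\mathrm{acc}}|\le\norm{FK}_2\sqrt b\le\sqrt{\eta b}.
\end{equation}

\smallskip\noindent\textbf{Correct-message rejection.}
Let $W_S$ be the block row with entries $(I-E_{S,\ell})V_\ell$. Then $\eta_S=\Tr[K^SV^\dagger W_S]$. Moreover, $\norm{W_S}_2^2\le a_S$, because $I-E_{S,\ell}$ is an effect. Using \eqref{eq:CS}, Lemma~\ref{lem:pattern}, and $\norm V_2=1$, we obtain
\begin{equation}\label{eq:rej}
 |\eta_S|\le\norm{K^SV^\dagger}_2\sqrt{a_S}\le2^{|S|}\sqrt{a_S}.
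\end{equation}

\smallskip\noindent\textbf{Combining the estimates.}
Put $h\coloneqq\sum_S2^{|S|}\sqrt{a_S}$. Dividing \eqref{eq:split} by $\eta$ gives $1\le\sqrt{b/\eta}+h/\eta$. This remains true when $\eta$ is replaced by $\Pe\le\eta$, so
\begin{equation}\label{eq:master}
 \Pe\le\sqrt{\Pe\,b}+h.
\end{equation}
Since $\sqrt{\Pe\,b}\le(\Pe+b)/2$, we obtain \eqref{eq:packing}.

\smallskip\noindent\textbf{Recovering the constants $d_k$ and $C_k$.}
The rest is a scalar calculation, which the coding theorem does not need. Put $s\coloneqq\sqrt{1-\delta}$, and abbreviate $C\coloneqq C_k(\delta)=(1-s)^{-k}$ and $d\coloneqq d_k(\delta)=\sqrt{1-s^{2k}}$. Let $\gamma\coloneqq(5^k-1)/C$. Since $\sum_S4^{|S|}=5^k-1$, Cauchy--Schwarz gives $h\le\sqrt{\gamma\cdot Ca}$. Applying it again in \eqref{eq:master} gives $\Pe^2\le(\Pe+\gamma)(b+Ca)$. As $\Pe\le1$, it follows that
\begin{equation}
 \Pe-(b+Ca)\le\frac{\gamma\Pe}{\Pe+\gamma}\le\frac{\gamma}{1+\gamma}.
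\end{equation}
It remains to show that $\gamma/(1+\gamma)\le d$, or equivalently that $\gamma(1-d^2)\le d(1+d)$. We have $s^2(1-s)\le4/27<1/6$ and $5^k-1=4\sum_{j=0}^{k-1}5^j\le4\cdot6^{k-1}$. Together with $2s^2\le1+s$, these give
\begin{equation}
 \gamma(1-d^2)=(5^k-1)\bigl[s^2(1-s)\bigr]^k
 \le4s^2(1-s)\le2(1-s^2)\le2d^2\le d(1+d).
\end{equation}
This proves \eqref{eq:packing-delta}.
\end{proof}

\subsection{Random-codebook averaging}
The passage from packing to coding is standard, and we follow \cite[Sections~6.3 and~6.4]{Wilde}. For nonempty $S$, define
\begin{equation}\label{eq:sigma}
 \sigma^{(S)}\coloneqq\omega_{X_S}\otimes\omega_{X_{S^c}B}
 =\sum_xp(x)\proj x\otimes\overline\rho_{x_{S^c}},
 \qquad
 \overline\rho_{x_{S^c}}\coloneqq\sum_{y_S}\Bigl(\prod_{i\in S}p_i(y_i)\Bigr)\rho_{y_S,x_{S^c}},
\end{equation}
with the tensor factors ordered as in $\omega$. Given effects $T_S$ on $X_{[k]}B$, put
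\begin{equation}
 \alpha_S\coloneqq\Tr[(I-T_S)\omega],\qquad
 \beta_S\coloneqq\Tr[T_S\sigma^{(S)}],\qquad
 N_S\coloneqq\prod_{i\in S}(M_i-1).
\end{equation}

\begin{proposition}[One-shot random coding]\label{prop:random}
Draw all codewords $x_i(m_i)$ independently, with $x_i(m_i)$ distributed according to $p_i$. Decode the uniform ensemble of outputs $\rho_{x(m)}$ with \eqref{eq:decoder}. For all effects $T_S$ and every $0<\delta<1$,
\begin{align}
 \ee\Pe&\le\sum_S\bigl(N_S\beta_S+2^{|S|+1}\sqrt{\alpha_S}\bigr),\label{eq:random}\\
 \ee\Pe&\le d_k(\delta)+C_k(\delta)\sum_S\alpha_S+\sum_SN_S\beta_S.
\end{align}
\end{proposition}
\begin{proof}
Let $T_{S,x}\coloneqq\langle x|T_S|x\rangle$, which is an effect on $B$, and choose $E_{S,\ell}\coloneqq T_{S,x(\ell)}$. The tuple $x(\ell)$ has distribution $p$, so $\ee a_S=\alpha_S$.

Suppose that $S(m,\ell)=S$. Then $x(m)$ agrees with $x(\ell)$ on $S^c$, and its coordinates in $S$ are drawn independently of $x(\ell)$. Therefore
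\begin{equation}
 \ee\Tr[E_{S,\ell}\,\rho_{x(m)}]=\sum_xp(x)\Tr[T_{S,x}\overline\rho_{x_{S^c}}]=\beta_S.
\end{equation}
Each $m$ has $N_S$ competitors with error set $S$, so $\ee b=\sum_SN_S\beta_S$. Now take expectations in Theorem~\ref{thm:packing} and use $\ee\sqrt{a_S}\le\sqrt{\ee a_S}$.
\end{proof}

\subsection{The asymptotic limit}\label{subsec:limit}
\begin{proof}[Proof of Theorem~\ref{thm:coding}]
By the chain rule and independence of the inputs,
\begin{equation}
 D(\omega\Vert\sigma^{(S)})=I(X_S;X_{S^c}B)_\omega=I(X_S;B|X_{S^c})_\omega.
\end{equation}
Let $J\coloneqq\{i:R_i>0\}$, and suppose first that \eqref{eq:region} is strict for every nonempty $S\subseteq J$. Apply Proposition~\ref{prop:random} to $n$ channel uses, with input distributions $p_i^{\otimes n}$ and $M_i\coloneqq\lfloor2^{nR_i}\rfloor$. The two hypotheses for the set $S$ become $\omega^{\otimes n}$ and $(\sigma^{(S)})^{\otimes n}$.

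If $S\not\subseteq J$, then $N_S=0$, and the choice $T_S=I$ removes this set from \eqref{eq:random}. If $S\subseteq J$, choose $r_S$ with $R(S)<r_S<D(\omega\Vert\sigma^{(S)})$, and take $T_S$ from \eqref{eq:stein}. Then $\alpha_S\to0$, and $N_S\beta_S\le2^{-n(r_S-R(S))}$ for large $n$. There are finitely many sets $S$, so $\ee\Pe\to0$.

Now let $(R_i)_i$ be any nonnegative tuple satisfying \eqref{eq:region}. For each $j\ge2$, the rates $(1-1/j)R_i$ fall under the case just treated. Choose $n_2<n_3<\cdots$ so that their expected error is at most $1/j$ for all $n\ge n_j$, and use these rates when $n_j\le n<n_{j+1}$. Then $\ee\Pe\to0$ and $n^{-1}\log M_i\to R_i$. For each $n$, some realization of the codebooks has error at most the expectation.
\end{proof}

\section{Relation to earlier approaches and scope}\label{sec:relation}

\subsection{Comparison with tilting}
The statement \eqref{eq:packing-delta}, including the sums $a$ and $b$, is Wilde's, and his proof is the simplest earlier one known to us. His exposition is deliberately detailed, so we compare ingredients rather than length. That proof attaches weak labels to the messages and forms, for each candidate, a span of labeled rejection subspaces. It bounds false acceptance by a compression argument, and correct rejection by a spectral lemma for the projector onto the span. It then applies Cheng's trace inequality and removes the labels by a perturbation estimate. General effects require a dilation, and the coding theorem requires an additional limit in the label strength.

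Here all of those steps are replaced by Lemmas~\ref{lem:gram} and~\ref{lem:pattern} and the two estimates \eqref{eq:acc} and \eqref{eq:rej}. No term of \eqref{eq:split} contains more than one test, so the relative position of the tests never matters. The Gram matrix in \cite{Wilde} is that of the auxiliary labels, whereas ours is that of the output states.

Kubo and Nagaoka~\cite{KuboNagaoka} give a short two-sender analysis that starts from a single test against a linear combination of the three alternatives. For the rates defined by three separate tests, they rely on Sen's bound.

\subsection{Sources of the ingredients}
The measurement \eqref{eq:decoder} goes back to Holevo for pure states~\cite{Holevo} and is the first iterate of the algorithm of Je\v zek, \v Reh\'a\v cek, and Fiur\'a\v sek~\cite{JRF}. Expanding \eqref{eq:Omega} shows that $\eta=2(1-\Tr\sqrt Z)$. Thus the inequality $\Pe\le\eta$, which we reproved, is Tyson's generalized Holevo--Curlander bound~\cite[Theorem~9]{Tyson}. By \eqref{eq:riccati}, $\Omega$ is the operator that Fuchs and Caves associate with the fidelity of two states~\cite{FuchsCaves}, here $F^2$ and $G$.

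Block Gram matrices are an established tool in state discrimination~\cite{Montanaro,Xiong}. The closest use is by Lee and Lami~\cite{LeeLami}. They compare $G$ with its block-diagonal part and split each block $V_mV_\ell$ with a binary test, as we do in \eqref{eq:split}. They estimate each pair separately and obtain a sum of pairwise errors, in which a rejection probability appears for every competitor. Our estimate \eqref{eq:rej} charges it only once for each error set.

Lemma~\ref{lem:pattern} applies to pinchings the telescoping expansion that Colomer and Winter~\cite{ColomerWinter} and Cheng, Gao, and Berta~\cite{CGB} used for multipartite decoupling and convex splitting; see also \cite{SenTelescoping}. The idea of approximating the state separately for each subset, at a cost of order $2^{|S|}$, comes from that line of work. Colomer and Winter also derive from it a simultaneous decoder for quantum messages with random unitary encodings. We apply the expansion to the Gram matrix of an arbitrary fixed ensemble, and the contraction $K$ converts the result into a bound in terms of the given tests.

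\subsection{Limitations of the statement}
Our results concern average error, finite ensembles, and finite-dimensional outputs. The coding theorem keeps $k$ fixed, and we make no claim about efficient implementation. We do not reprove Sen's general joint typicality lemma.

The rate regions in \cite[Sections~7--9]{Wilde} depend on the tilting construction only through the packing and coding theorems, so the present proof can be substituted there. Our decoder differs from Wilde's, however. We therefore say nothing about the tilted measurement itself, and we do not claim to dominate its refined bounds \cite[Corollary~6.7 and Theorem~A.2]{Wilde} for all parameter values. For $k=1$, Cheng's analysis of the pretty-good measurement~\cite{Cheng} gives the sharper bound $a+b$.

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of contributions}
Different error sets occupy disjoint blocks of the Gram matrix, and pinchings separate those blocks at a cost independent of the message sizes. Each binary test can therefore be used on its own. This proves Wilde's packing inequality, and hence Sen's simultaneous-decoding theorem, for a standard measurement on the original output system.

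\subsection{Future directions}
We do not know whether the coefficient in a bound linear in $a+b$ must grow exponentially with $k$. It would also be useful to study structured codebooks, whose competitors are classified by algebraic relations. The derivation of \eqref{eq:packing} needs only an analogue of Lemma~\ref{lem:pattern} for each class.

\appendix
\section{A linear error bound for the same decoder}\label{app:linear}
The estimate \eqref{eq:rej} uses only $\norm K\le1$. Using the bound on $\norm{FK}_2$ as well removes the square root from the dependence on $a$.

\begin{proposition}[Linear packing bound]\label{prop:linear}
Under the hypotheses of Theorem~\ref{thm:packing}, the measurement \eqref{eq:decoder} satisfies
\begin{equation}\label{eq:linear}
 \Pe\le\Bigl(\sqrt b+\sum_S\bigl(1+2^{|S|}\bigr)\sqrt{a_S}\Bigr)^2\le3\cdot5^k(a+b).
\end{equation}
\end{proposition}
\begin{proof}
Take $\Omega$, $\eta$, and $K$ from \eqref{eq:Omega}. The matrix $K^S$ is Hermitian because $S(m,\ell)=S(\ell,m)$. By \eqref{eq:riccati}, $V^\dagger V=(F\Omega)^\dagger(F\Omega)$. Hence
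\begin{equation}
 \norm{K^SV^\dagger}_2=\norm{F\Omega K^S}_2
 \le\norm{FK^S}_2+\norm{F(\Omega-I)}_2\norm{K^S}
 \le\bigl(1+2^{|S|}\bigr)\sqrt\eta.
\end{equation}
The last step uses Lemma~\ref{lem:pattern} and the fact that $FK^S=(FK)^S$ consists of some of the blocks of $FK$. Substitute this estimate into the first inequality of \eqref{eq:rej}. With \eqref{eq:split} and \eqref{eq:acc}, it gives
\begin{equation}
 \eta\le\sqrt\eta\,\Bigl(\sqrt b+\sum_S\bigl(1+2^{|S|}\bigr)\sqrt{a_S}\Bigr).
\end{equation}
Since $\Pe\le\eta$, the first inequality in \eqref{eq:linear} follows. The second is Cauchy--Schwarz, because $1+\sum_S(1+2^{|S|})^2\le1+\frac94(5^k-1)\le3\cdot5^k$.
\end{proof}

After optimization over the tests, this bound is tight up to a factor depending only on $k$. Indeed, if a measurement $(\Lambda'_\ell)_\ell$ has error $\Pe'$, then the tests $E_{S,\ell}=\Lambda'_\ell$ have $a=(2^k-1)\Pe'$ and $b\le\Pe'$. For comparison, the refined analysis in \cite[Section~10.4]{Wilde} gives a rejection term of order $a^{1/k}$ for fixed $k\ge2$.

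Linearity also lets binary error exponents pass to the decoder unchanged.

\begin{corollary}[Random-coding exponents]
In the setting of Theorem~\ref{thm:coding}, let $R_i\ge0$ be arbitrary and $M_i=\lfloor2^{nR_i}\rfloor$. For every $n$ and all $t_S\in(0,1)$, independent random codebooks decoded with \eqref{eq:decoder} satisfy
\begin{equation}
 \ee\Pe\le3\cdot5^k\sum_S
 \Bigl(2^{t_SR(S)}\Tr\bigl[\omega^{1-t_S}(\sigma^{(S)})^{t_S}\bigr]\Bigr)^n.
\end{equation}
\end{corollary}
\begin{proof}
Averaging \eqref{eq:linear} as in Proposition~\ref{prop:random} gives $\ee\Pe\le3\cdot5^k\sum_S(\alpha_S+2^{nR(S)}\beta_S)$. Audenaert \textit{et al}.~\cite{Audenaert} proved that, for $P,Q\ge0$ and $0<t<1$,
\begin{equation}
 \min_{0\le T\le I}\bigl(\Tr[(I-T)P]+\Tr[TQ]\bigr)\le\Tr[P^{1-t}Q^t].
\end{equation}
For each $S$, take $T_S$ to be the minimizer with $P=\omega^{\otimes n}$ and $Q=2^{nR(S)}(\sigma^{(S)})^{\otimes n}$, and set $t=t_S$.
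\end{proof}

\end{document}
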